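\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp thresholds for smoothing and damping in the stiff limit of PFASST with many collocation nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear problems, Bolten, Moser and Speck proved that the two-level ``parallel full approximation scheme in space and time'' (PFASST) with LU-based sweeps on $M$ Gauss-Radau nodes converges in the stiff limit if each iteration contains at least $M$ smoothing steps.
They also obtained the multigrid smoothing property for a damped sweep, but only for few nodes.
We determine how far these two restrictions can be relaxed when first the CFL number and then $M$ tend to infinity.
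The number of undamped steps can be lowered to $(\alpha_*+o(1))M$ for an explicit constant $\alpha_*\approx0.6396$, and no further.
With Lagrangian transfer to at most $\lceil M/2\rceil$ coarse nodes, and with Galerkin or no coarsening in space, PFASST diverges for all but $o(M)$ of the step counts below $\alpha_*M$.
If there is a single coarse node, every fixed number of steps fails for large $M$.
The damping parameter needed for a smoothing property with a constant polynomial in $M$ is $M^{1/2+o(1)}$.
With this damping, $M^{1/2+o(1)}$ smoothing steps are enough for convergence.
\end{abstract}

\section{Introduction}

Time-parallel integrators are meant for simulations whose spatial solver has stopped scaling while processors are still available.
The best known of them is Parareal~\cite{LMT}.
The ``parallel full approximation scheme in space and time'' (PFASST, see~\cite{EM}) replaces the propagators of Parareal by sweeps of spectral deferred corrections (SDC, see~\cite{DGR}), applied to a collocation problem with $M$ nodes per time-step.
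Its efficiency rests on performing only a few fine sweeps in each iteration.

\bigskip

For stiff problems the sweep is usually built from the LU decomposition of the collocation matrix.
This choice is due to van der Houwen and de Swart~\cite{HS} for iterated Runge-Kutta methods and to Weiser~\cite{Weiser} for SDC.
Hoffmann and de Swart~\cite{HoS} proved that the decomposition exists.
It makes the error propagator of the sweep strictly triangular in the stiff limit, so that its $M$th power vanishes.
Bolten, Moser and Speck~\cite{BMS} combined this fact with their multigrid formulation of PFASST~\cite{BMS0}.
They proved convergence for large CFL numbers if at least $M$ smoothing steps are used~\cite[Theorems~3 and~4]{BMS}, and they pointed out that practical runs use one or two.
They also derived the smoothing property from Reusken's lemma~\cite{Reusken} for a sweep with damping parameter $2$~\cite[Lemma~5]{BMS}.
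Here the hypothesis was checked numerically, for $M\le5$ in the maximum norm and for $M\le7$ in the Euclidean norm.

Later work has addressed multi-level SDC for small time-steps~\cite{KS}, error bounds for PFASST as a block iteration~\cite{GLRS}, and diagonal sweeps, $M$ of which again annihilate the stiff error~\cite{CLGR}.
Triangular splittings of Radau methods are analyzed for a given number of stages in, e.g., \cite{BM,DSN}.
To our knowledge, it has remained open whether the two restrictions in~\cite{BMS} belong to the method or only to the proofs.

\bigskip

In this paper, we answer this question for large $M$, for linear problems with invertible spatial matrices and Lagrangian transfer between the nodes.
We show that $(\alpha_*+o(1))M$ undamped steps suffice in the stiff limit, where $\alpha_*\approx0.6396$.
If the number of nodes is at least halved on the coarse level and the spatial part of the correction is not nilpotent, then PFASST diverges for almost all smaller numbers of steps.
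For the smoothing property with a polynomial constant, we show that the critical damping parameter is $M^{1/2+o(1)}$, and that this damping brings the number of steps down to $M^{1/2+o(1)}$.

The starting point is that the unit triangular LU factor is, up to a diagonal scaling, the Green's function of a random walk on the nodes.
We identify its local limit by a classical Wiener-Hopf argument~\cite{BS}.
Transient growth of triangular Toeplitz matrices and the sensitivity of their eigenvalues are well known~\cite{TE} and have guided the analysis.
Our matrices are only locally Toeplitz, however, and the perturbation is prescribed by the algorithm.
We first recall the formulation from~\cite{BMS0,BMS}.

\section{PFASST in the stiff limit}

\subsection{The iteration matrix}

Let $0=\tau_0<\tau_1<\dots<\tau_M=1$, where $\tau_1,\dots,\tau_M$ are the Gauss-Radau nodes, with Lagrange polynomials $\ell_j$.
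The collocation matrix $Q$ has entries $\int_0^{\tau_i}\ell_j$.
The LU trick writes
\[
Q=Q_\Delta Z,\qquad Q_\Delta\ \text{lower triangular},\quad Z\ \text{unit upper triangular}.
\]
We consider $L$ time-steps, a CFL number $\mu$ and an invertible spatial matrix $A\in\mathbb C^{N\times N}$.
A tilde marks the coarse level, which has $1\le\tilde M\le M$ Gauss-Radau nodes and an invertible matrix $\tilde A\in\mathbb C^{\tilde N\times\tilde N}$.
Let $E$ be the lower shift of size $L$ and $\one$ the vector of ones.
The composite collocation matrix and the fine and coarse preconditioners are
\begin{align*}
\mathcal C&=I-\mu I_L\otimes Q\otimes A-E\otimes\one e_M^T\otimes I_N,\\
B_\omega&=I-\mu\omega I_L\otimes Q_\Delta\otimes A,\\
\tilde B&=I-\mu I_L\otimes\tilde Q_\Delta\otimes\tilde A-E\otimes\one e_{\tilde M}^T\otimes I_{\tilde N}.
\end{align*}
Here $\omega>0$ is the damping parameter, and $\omega=1$ gives the standard method.
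Restriction and interpolation are $T_F^C=I_L\otimes T_{F,Q}^C\otimes T_{F,A}^C$ and $T_C^F=I_L\otimes T_{C,Q}^F\otimes T_{C,A}^F$.
We use the usual Lagrangian transfer: $T_{F,Q}^C$ and $T_{C,Q}^F$ evaluate the interpolating polynomial of one set of nodes at the other set.
With $k$ smoothing steps, the iteration matrix of PFASST is
\[
(I-B_\omega^{-1}\mathcal C)^k\,(I-T_C^F\tilde B^{-1}T_F^C\mathcal C).
\]
Dividing $\mathcal C$, $B_\omega$ and $\tilde B$ by $\mu$ shows, as in~\cite[Section~4]{BMS}, that for $\mu\to\infty$ it tends to
\begin{equation}\label{eq:T}
T_\infty(k,\omega)=I_L\otimes\big((S_\omega^k\otimes I_N)(I-Y\otimes X)\big),
\end{equation}
where
\[
S_\omega=I-\omega^{-1}Z,\qquad Y=T_{C,Q}^F\tilde Q_\Delta^{-1}T_{F,Q}^CQ,\qquad X=T_{C,A}^F\tilde A^{-1}T_{F,A}^CA.
\]
We write $S=S_1$ and $T_\infty(k)=T_\infty(k,1)$.
PFASST \emph{converges in the stiff limit} if $\rho(T_\infty)<1$ and \emph{diverges in the stiff limit} if $\rho(T_\infty)>1$.
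The iteration matrix then satisfies the same inequality for all sufficiently large $\mu$.

\subsection{The nodes and further notation}

From now on $M\to\infty$, while $L$ and all spatial matrices are fixed.
The number $\tilde M$ may depend on $M$.
Constants $c,C>0$ do not depend on $M$, and $a\asymp b$ means $cb\le a\le Cb$.
By $\norm{\cdot}$ we denote the maximum norm and by $\norm{\cdot}_1$ the column sum norm.

The nodes are the zeros of $\psi(t)=\mathcal P_M(2t-1)-\mathcal P_{M-1}(2t-1)$, where $\mathcal P_n$ are the Legendre polynomials.
We need some standard facts on Jacobi polynomials, see~\cite[Sections~4.2, 7.32, 8.9 and~15.3]{Szego} and~\cite[Theorem~9.22]{Nevai}.
We have $|\psi(0)|=2=\max_{[0,1]}|\psi|$ and $\psi'(1)=2M$, the weights are $b_j=\int_0^1\ell_j=4/(\tau_j\psi'(\tau_j)^2)$, and
\begin{equation}\label{eq:ode}
t(1-t)\psi''+(1-t)\psi'+M^2\psi=0.
\end{equation}
With $h_j=\tau_j-\tau_{j-1}$,
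\begin{gather}
\tau_j\asymp\frac{j^2}{M^2},\qquad 1-\tau_j\asymp\frac{(M-j)^2}{M^2},\qquad h_j\asymp\frac{j(M+1-j)}{M^3},\label{eq:nodes}\\
|\psi'(\tau_j)|\asymp M^{1/2}\tau_j^{-3/4}(1-\tau_j)^{-1/4}\quad(j<M),\label{eq:der}\\
|\psi(t)|\le CM^{-1/2}t^{-1/4}(1-t)^{1/4},\qquad\Big|\int_t^1\psi\Big|\le CM^{-3/2}t^{1/4}(1-t)^{1/4}.\label{eq:psi}
\end{gather}
In particular, $D=\operatorname{diag}(\psi'(\tau_j))$ has condition number at most $M^C$.
Note that $Q^{-1}$ differentiates the polynomial of degree at most $M$ which vanishes at $0$ and takes given values at the nodes.
Hence, by Markov's inequality, $Q$, $Q^{-1}$, $\tilde Q^{-1}$ and the transfer matrices have norms at most $M^C$.

Suppose that $\min(j,M-j)\to\infty$.
The substitution $t=\tau_j+x\pi\sqrt{\tau_j(1-\tau_j)}/M$ turns~\eqref{eq:ode} into an equation whose coefficients converge to those of $y''+\pi^2y=0$.
Therefore
\begin{equation}\label{eq:local}
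\frac{\psi(\tau_j+h_jx)}{h_j\psi'(\tau_j)}\to\frac{\sin\pi x}{\pi},\qquad\frac{\tau_{j+n}-\tau_j}{h_j}\to n,
\end{equation}
locally uniformly in $x\in\mathbb C$ and for each $n\in\mathbb Z$.

\section{The LU factor}

We first describe $Z$ for arbitrary nodes and then compute its entries for many Gauss-Radau nodes.

\subsection{A random walk on the nodes}

Fix $j$ and consider polynomials $f$ of degree less than $M$ with
\begin{equation}\label{eq:f}
\int_{\tau_{a-1}}^{\tau_a}f=0\quad(1\le a<j),\qquad f(\tau_i)=0\quad(i>j).
\end{equation}
Such a polynomial has a zero $x_a\in(\tau_{a-1},\tau_a)$ for each $a<j$, hence $M-1$ zeros different from $\tau_j$.
Thus $f(\tau_j)=0$ implies $f=0$, and there is exactly one solution $f_j$ with $f_j(\tau_j)=1$.
The matrix $V=(f_j(\tau_i))_{i,j}$ is unit upper triangular and $QV$ is lower triangular, so $V=Z^{-1}$.
We define the strictly upper triangular matrix
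\[
P=(p_{ij})=I-D^{-1}VD.
\]
Partial fractions give
\begin{equation}\label{eq:pf}
\frac{\psi'(\tau_j)f_j(t)}{\psi(t)}=\frac1{t-\tau_j}-\sum_{i<j}\frac{p_{ij}}{t-\tau_i}=:\frac{\Phi_j(t)}{t-\tau_j}.
\end{equation}
With $\kappa_j=1-\sum_ip_{ij}$, comparing zeros and poles yields
\begin{equation}\label{eq:Phi}
\Phi_j(t)=\kappa_j+\sum_{i<j}p_{ij}\frac{\tau_j-\tau_i}{t-\tau_i}=\kappa_j\prod_{a<j}\frac{t-x_a}{t-\tau_a},\qquad\Phi_j(\tau_j)=1.
\end{equation}

\begin{lemma}\label{lem:walk}
For arbitrary distinct positive nodes with node polynomial $\psi$, the matrix $P$ is substochastic.
More precisely, $p_{ij}>0$ for $i<j$ and $\kappa_j>0$.
The matrices $G=(I-P)^{-1}$ and $H=G-I$ have entries in $[0,1]$, and
\[
Z=DGD^{-1},\qquad S=-DHD^{-1}.
\]
\end{lemma}

\begin{proof}
Setting $t=\tau_j$ in the product in~\eqref{eq:Phi} gives $\kappa_j>0$.
Since the $x_a$ and the $\tau_a$ interlace, all residues of the product are positive, so $p_{ij}>0$.
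The bounds on $G$ follow column by column from $G=I+GP$.
\end{proof}

One may think of a particle at node $j$ which jumps to node $i$ with probability $p_{ij}$ and is removed with probability $\kappa_j$.
In particular $(H^{M-1})_{1M}=\prod_jp_{j-1,j}>0$, so no power of $S$ before the $M$th vanishes.
The lemma also shows that $\norm{Z}$, $\norm{Q_\Delta}$ and, since $\tilde Q_\Delta^{-1}=\tilde Z\tilde Q^{-1}$, also $\norm{Y}$ are at most $M^C$.

\subsection{Increasing the number of nodes}

With the sine integral $\operatorname{Si}$ we define, for $|z|<1$,
\begin{equation}\label{eq:eta}
\gamma(z)=\sum_{n\ge1}(-1)^{n+1}\frac{\operatorname{Si}(n\pi)-\pi/2}{n\pi}z^n,\qquad q(z)=\sqrt{1-z}\,e^{\gamma(z)},\qquad\eta(z)=\frac1{q(z)}-1=\sum_{m\ge1}\eta_mz^m.
\end{equation}
The coefficients of $\gamma$ are $O(n^{-2})$, and $\eta_1=1-\operatorname{Si}(\pi)/\pi\approx0.4105$.

\begin{lemma}\label{lem:limit}
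Away from the first and last nodes, $H$ is asymptotically a Toeplitz matrix with symbol $\eta$.
More precisely, $H_{j-m,j}\to\eta_m$ for each $m\ge1$ if $\min(j,M-j)\to\infty$.
All $\eta_m$ are positive, and $\operatorname{Re}\eta>-1/2$ in the unit disk.
Moreover, $p_{j-1,j}\ge c$ for all $2\le j\le M$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $p_{j-m,j}\to p_m$ for every $m$, and put $\hat q(z)=\sum_m\hat q_mz^m=1-\sum_{m\ge1}p_mz^m$.
Then $p_m\ge0$ and $\sum p_m\le1$.
We insert~\eqref{eq:pf} into the condition~\eqref{eq:f} with $a=j-n$, substitute $t=\tau_j-h_jx$ and use~\eqref{eq:local}.
The terms with $j-i>m_0$ contribute $O(1/(m_0-n))$ in the limit, since their weights sum to at most one.
Hence
\[
\sum_{m\ge0}c_{n-m}\hat q_m=0\quad(n\ge1),\qquad c_l=\int_0^1\frac{\sin\pi y}{y+l}\,dy.
\]
The $c_l$ are the Fourier coefficients of
\[
K(\theta)=\pi\int_0^1e^{i(\pi-\theta)y}\,dy=\pi\, e^{i(\pi-\theta)/2}\,\frac{\sin((\pi-\theta)/2)}{(\pi-\theta)/2},\qquad0<\theta<2\pi.
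\]
With $z=e^{i\theta}$, the exponential factor equals $\sqrt{1-\bar z}/\sqrt{1-z}$.
The logarithm of the last factor is a constant minus $\gamma(z)+\gamma(\bar z)$, because
\[
\int_0^\pi\log\big(2\sin\tfrac x2\big)\cos nx\,dx=-\frac\pi{2n},\qquad\int_0^\pi\log x\,\cos nx\,dx=-\frac{\operatorname{Si}(n\pi)}n.
\]
On the unit circle we thus have
\[
\frac{\hat q(z)}{q(z)}=\text{const}\cdot K(\theta)\hat q(z)\,\frac{e^{\gamma(\bar z)}}{\sqrt{1-\bar z}}.
\]
The left-hand side belongs to the Hardy space $\mathcal H^1$.
The function $K\hat q$ is bounded and has no positive Fourier modes, so the complex conjugate of the right-hand side belongs to $\mathcal H^1$, too.
Both sides are therefore constant, and $z=0$ gives $\hat q=q$.
The limit is independent of the subsequence.
As $H_{j-m,j}$ is a fixed polynomial in nearby entries of $P$, it tends to $\eta_m$.
With $w=1-q$ we have $\eta=w/(1-w)$ and $|w|<1$, which gives $\eta_m\ge\eta_1^m>0$ and $\operatorname{Re}\eta>-1/2$.

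For the last claim let $i=j-1$ and $J=(\tau_{i-1},\tau_i)$.
We insert~\eqref{eq:pf} into $\int_Jf_j=0$ and drop the terms belonging to nodes before $\tau_i$, which have a fixed sign.
This gives
\[
p_{ij}\int_J\ell_i\ \ge\ \int_J\ell_i(t)\frac{\tau_i-t}{\tau_j-t}\,dt.
\]
The polynomial $\ell_i$ has only real zeros, so it is log-concave on $J$.
Since $\ell_i'(\tau_i)=-1/(2\tau_i)$ by~\eqref{eq:ode}, we get $0<\ell_i\le e^{1/2}$ on $J$.
In the variable $x=(t-\tau_i)/h_i$, the equation~\eqref{eq:ode}, normalized to leading coefficient one, has uniformly bounded coefficients on $[-1/2,0]$ by~\eqref{eq:nodes}.
Hence $\ell_i\ge1/2$ on $[\tau_i-ch_i,\tau_i]$.
As $h_j\asymp h_i$, the claim follows.
\end{proof}

\section{The number of smoothing steps}

In this section $\omega=1$.
We treat the smoother and the coarse-grid correction in turn and then combine them.
The growth rate will be
\[
\varphi(\alpha)=\inf_{0<r<1}\big(\alpha\log\eta(r)-\log r\big),\qquad0\le\alpha\le1.
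\]
Since $\eta$ has positive coefficients and $\eta(1-)=\infty$, the quotient $r\eta'(r)/\eta(r)$ increases strictly from $1$ to $\infty$.
For $0<\alpha<1$ the infimum is attained at the point $r_\alpha$ where this quotient equals $1/\alpha$.
The function $\varphi$ is concave and continuous, with $\varphi(0)=0$ and $\varphi(1)=\log\eta_1<0$, and it is positive where $\eta(r_\alpha)=1$.
Thus $\varphi>0$ on $(0,\alpha_*)$ and $\varphi<0$ on $(\alpha_*,1]$, where
\begin{equation}\label{eq:alpha}
\alpha_*=\min\Big\{\frac{\log r}{\log\eta(r)}:\ 0<r<1,\ \eta(r)<1\Big\}\in(0,1).
\end{equation}
Evaluating the series~\eqref{eq:eta} gives $\alpha_*\approx0.6396$, attained near $r=0.44$.
The proofs do not use these decimals.

\subsection{The smoother}

For $\xi\in\mathbb C$ let $e^{-u(\xi)}$ be the smallest modulus of a zero of $1-\xi\eta$ in the unit disk, with $u(\xi)=0$ if there is none.
By Hurwitz's theorem, $u$ is continuous.
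For $|z|\le r$ we have $|\eta(z)|<\eta(r)$ unless $z=r$.
Hence, for $0<r<1$ and $\xi=1/\eta(r)$,
\begin{equation}\label{eq:u}
u(\xi)=-\log r,\qquad u(\xi e^{i\theta})<u(\xi)\quad(0<|\theta|\le\pi).
\end{equation}

\begin{lemma}\label{lem:upper}
Locally uniformly in $\xi\in\mathbb C$ we have $\norm{(I-\xi H)^{-1}}\le e^{M(u(\xi)+o(1))}$.
Uniformly in $0\le k\le M$ we have $\norm{H^k}\le e^{M(\varphi(k/M)+o(1))}$.
\end{lemma}

\begin{proof}
Fix $\xi_0$ and $0<r<e^{-u(\xi_0)}$.
We use the submultiplicative norm $|R|_r=\max_j\sum_i|R_{ij}|r^{j-i}$.
Let $H_0$ be an upper triangular Toeplitz matrix with symbol $\eta$.
Then $(I-\xi H_0)^{-1}$ has symbol $1/(1-\xi\eta)$, so its norm is bounded independently of its size and of $\xi$ near $\xi_0$.

Split the indices into the first $m_0$, the last $m_0$ and the rest.
By Lemmas~\ref{lem:walk} and~\ref{lem:limit}, the middle diagonal block of $H$ is arbitrarily close to $H_0$ in $|\cdot|_r$ if $m_0$ is a large constant.
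By the Neumann series, the middle block of $I-\xi H$ has a bounded inverse.
So do the two outer blocks, which are unit triangular of fixed size.
The off-diagonal blocks are bounded because $|H|_r\le1/(1-r)$.
Back substitution gives $|(I-\xi H)^{-1}|_r\le C$ and thus $\norm{(I-\xi H)^{-1}}_1\le Cr^{-M}$, which proves the first claim.

For $\xi=1/\eta(r)$ we have $0\le\xi^kH^k\le(I-\xi H)^{-1}$ entrywise.
Thus $\norm{H^k}\le\eta(r)^kr^{-M}e^{o(M)}$ for each fixed $r\in(0,1)$, and the second claim follows by compactness.
\end{proof}

To prove divergence we need lower bounds for traces.
These are sums of terms of both signs, so cancellation has to be excluded.
A single matrix entry turns out to be enough for this.

\begin{lemma}\label{lem:trace}
Let $W\in\mathbb R^{M\times M}$ satisfy $\norm{W}\le M^C$ and $|W_{M1}|\ge M^{-C}$.
Put $a_k=\tr(H^kW)$ and $F(\xi)=\sum_{k=0}^{M-1}a_k\xi^k$.
\begin{enumerate}
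\item[(a)] $M^{-1}\log|F|\to u$ in $L^1$ on a complex neighborhood of each $\xi>0$.
\item[(b)] For every $\delta>0$, all but $o(M)$ of the integers $1\le k<M$ satisfy $|a_k|\ge e^{M(\varphi(k/M)-\delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F(\xi)=\tr((I-\xi H)^{-1}W)$, Lemma~\ref{lem:upper} gives, locally uniformly,
\begin{equation}\label{eq:Fup}
|F(\xi)|\le e^{M(u(\xi)+o(1))}.
\end{equation}

(a) For $s\ge0$ the equation $\eta(z)=s$ has a simple root $z(s)\in[0,1)$ and no other root with $|z|\le z(s)$.
By Rouch\'e's theorem, the root of smallest modulus remains unique and analytic on a connected open neighborhood $\Omega$ of $[0,\infty)$.
Thus
\[
v(s)=\log|s/z(s)|=\log|s|+u(1/s)
\]
is harmonic on $\Omega$, with $v(0)=\log\eta_1$.
The functions $v_M(s)=M^{-1}\log|s^{M-1}F(1/s)|$ are subharmonic.
By~\eqref{eq:Fup}, and by the maximum principle near $s=0$, they satisfy $v_M\le v+o(1)$ locally uniformly.
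On the other hand $a_{M-1}=W_{M1}\prod_jp_{j-1,j}$, so $v_M(0)\to\log\eta_1$ by Lemma~\ref{lem:limit}.

We use the compactness theorem for subharmonic functions~\cite[Theorem~4.1.9]{Hor}.
It states that a sequence on a domain, locally bounded above and not tending to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $\hat v$, with $\limsup v_M\le\hat v$ everywhere along this subsequence.
Every such limit satisfies $\hat v\le v$ and $\hat v(0)\ge v(0)$, so $\hat v=v$ by the maximum principle.
This proves~(a).

(b) Let $0<\alpha<1$ and $\xi_\alpha=1/\eta(r_\alpha)$, and let $k_0$ maximize $|a_k|\xi_\alpha^k$.
We have $|F|\le M|a_{k_0}|\xi_\alpha^{k_0}$ on the disk of radius $\xi_\alpha$, so~(a) implies
\begin{equation}\label{eq:k0}
|a_{k_0}|\xi_\alpha^{k_0}\ge e^{M(u(\xi_\alpha)-o(1))}.
\end{equation}
By~\eqref{eq:Fup} and Cauchy's estimate, every limit point $\beta$ of $k_0/M$ then satisfies $\beta\log(\xi/\xi_\alpha)\le u(\xi)-u(\xi_\alpha)$ for all $\xi>0$.
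Hence $k_0/M\to\xi_\alpha u'(\xi_\alpha)=\alpha$.

We pass from one index to almost all by interpolation, in the spirit of the classical gap theorems for power series.
Call $k$ exceptional if it violates the bound in~(b), and suppose that~(b) is false.
Then there are $c\in(0,1)$ and a compact interval $J\subset(0,1)$ such that, along a subsequence, $MJ$ contains at least $cM$ exceptional integers.
Put $\varepsilon=c/10$.
By~\eqref{eq:u} there is $\delta'\in(0,\delta)$ with
\[
u(\xi_\alpha e^{i\theta})\le u(\xi_\alpha)-2\delta'\qquad(\alpha\in J,\ \varepsilon\le|\theta|\le\pi).
\]
Divide $J$ into equal intervals of length $l<\delta'/4$.
Along a further subsequence, one of them contains $k/M$ for $n=\lceil clM\rceil$ exceptional integers $k$.
Let $\alpha$ be its midpoint, so that it contains $k_0/M$ for large $M$.
Consider the real function
\[
g(x)=\frac{e^{-Mu(\xi_\alpha)}}{2\pi}\int_{-\varepsilon}^{\varepsilon}F(\xi_\alpha e^{i\theta})e^{-ix\theta}\,d\theta,\qquad x\in\mathbb R.
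\]
By~\eqref{eq:Fup}, we have $|g^{(n)}|\le\varepsilon^ne^{o(M)}$ and $g(k)=a_k\xi_\alpha^ke^{-Mu(\xi_\alpha)}+O(e^{-\delta'M})$ for integers $0\le k<M$.
Since $\varphi(\beta)\le u(\xi_\alpha)-\beta\log\xi_\alpha$ for all $\beta$, the function $g$ is $O(e^{-\delta'M})$ at the $n$ exceptional integers.

We interpolate $g$ at these integers and evaluate at $k_0$.
There the $i$th Lagrange polynomial has modulus at most $(lM)^{n-1}/((i-1)!(n-i)!)$.
These bounds sum to $(2lM)^{n-1}/(n-1)!\le e^{2lM}$.
With the remainder formula we obtain
\[
|g(k_0)|\le Ce^{-(\delta'-2l)M}+e^{o(M)}\frac{(\varepsilon lM)^n}{n!}\le Ce^{-\delta'M/2}+e^{o(M)}(e/10)^n.
\]
This is exponentially small in $M$ and contradicts~\eqref{eq:k0}.
\end{proof}

As a first consequence,
\begin{equation}\label{eq:growth}
\frac1M\log\norm{S^k}\to\varphi(\alpha)\qquad\text{whenever }k/M\to\alpha\in(0,1).
\end{equation}
The upper bound is Lemma~\ref{lem:upper}.
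For the lower bound take $W=e_Me_1^T$ and, for given $\delta$, a non-exceptional $k'\ge k$ with $k'-k=o(M)$.
Then $|a_{k'}|\le\norm{H^k}\norm{H^{k'-k}}$, and the last factor is at most $e^{o(M)}$ because $\varphi(0)=0$.

\subsection{The coarse-grid correction}

The smoother moves stiff errors from later to earlier nodes only.
A coarse level with fewer nodes feeds them back from the first node to the last.

\begin{lemma}\label{lem:corner}
If $\tilde M\le\lceil M/2\rceil$ and $M$ is large, then $|Y_{M1}|\ge b_1\tilde M/10\ge cM^{-2}$.
\end{lemma}

\begin{proof}
The last rows of $T_{C,Q}^F$ and of $\tilde Z$ both equal $e_{\tilde M}^T$.
Hence $Y_{M1}=\sum_iw_iy(\tilde\tau_i)$, where $(w_i)$ is the last row of $\tilde Q^{-1}$ and
\[
y(t)=\int_0^t\ell_1-\frac{\psi(t)}{M\psi'(\tau_1)}
\]
is the polynomial of degree less than $M$ which interpolates the first column of $Q$.
Differentiating the Lagrange polynomials for $0,\tilde\tau_1,\dots,\tilde\tau_{\tilde M}$ at $t=1$ gives
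\[
w_i=\frac{2\tilde M}{\tilde\tau_i(1-\tilde\tau_i)\tilde\psi'(\tilde\tau_i)}\quad(i<\tilde M),\qquad\Big|\sum_{i\le\tilde M}w_i\Big|=\frac{|\tilde\psi'(1)|}{|\tilde\psi(0)|}=\tilde M.
\]
Write $y=b_1(1-d)$, so that
\[
d(t)=\frac{\tau_1\psi'(\tau_1)}4\Big(\int_t^1\frac{\psi(s)}{s-\tau_1}\,ds+\frac{\psi(t)}M\Big).
\]
As $d(1)=0$, it suffices to show that $\Sigma=\sum_{i<\tilde M}|w_id(\tilde\tau_i)|/\tilde M$ is at most $0.9$ for large $M$.
We may assume that $\tilde M/M\to\sigma\in[0,1/2]$.

The Mehler-Heine formula~\cite[Theorem~8.1.1]{Szego} gives $\psi(x^2/(4M^2))/\psi(0)\to J_0(x)$ locally uniformly in $\mathbb C$.
With the positive zeros $\zeta_i$ of the Bessel function $J_0$, it follows that $4M^2\tau_i\to\zeta_i^2$ and $\tau_i|\psi'(\tau_i)|\to\zeta_i|J_1(\zeta_i)|$.
In particular, $\tilde\tau_1\ge2\tau_1$ for large $M$.
Integration by parts and~\eqref{eq:psi} give
\begin{equation}\label{eq:d}
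\Big|\int_t^1\frac{\psi(s)}{s-\tau_1}\,ds\Big|+|d(t)|\le CM^{-3/2}t^{-3/4}(1-t)^{1/4}\qquad(t\ge2\tau_1).
\end{equation}
By~\eqref{eq:nodes} and~\eqref{eq:der}, the $i$th term of $\Sigma$ is therefore at most
\[
C(\tilde M/M)^{3/2}\Big(\frac1{i^2}+\frac1{i(\tilde M-i)}\Big).
\]
If $\sigma=0$, then $\Sigma\to0$.
Otherwise this bound controls the tail of the sum and~\eqref{eq:d} controls the tails of the integrals, so that
\[
\Sigma\to\sum_{i\ge1}\frac{2\zeta_1J_1(\zeta_1)}{\zeta_i|J_1(\zeta_i)|}\,\Big|\int_{\zeta_i/\sigma}^\infty\frac{sJ_0(s)}{s^2-\zeta_1^2}\,ds\Big|.
\]
We use $\zeta_1J_1(\zeta_1)<1.25$, $\zeta_iJ_1(\zeta_i)^2\ge2/\pi$, $\sum\zeta_i^{-2}=1/4$ and $|J_1(s)|\le0.83s^{-1/2}$ for $s\ge2\zeta_1$, see~\cite[Sections~13.74 and~15.51]{Watson}.
For a lower limit $x\ge2\zeta_1$, integration by parts with $(sJ_1)'=sJ_0$ bounds the integral by $0.83(\frac43+\frac{64}{27})x^{-3/2}<3.1x^{-3/2}$.
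The limit of $\Sigma$ is thus at most $\sqrt{2\pi}\cdot1.25\cdot3.1\cdot2^{-3/2}/4<0.87$.
\end{proof}

\subsection{PFASST}

We can now replace the condition $k\ge M$ of~\cite{BMS} by the asymptotically optimal one.

\begin{theorem}\label{th:main}
For many nodes, the threshold for the number of undamped smoothing steps in the stiff limit is $\alpha_*M$.
More precisely, the following holds as $M\to\infty$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $c>0$ such that $\norm{T_\infty(k)}\le e^{-cM}$ for large $M$, all $\tilde M\le M$ and all $k\ge(\alpha_*+\varepsilon)M$.
\item[(b)] If $\tilde N<N$ and $k/M\to\alpha\in(0,1)$, then $\norm{T_\infty(k)}=e^{M(\varphi(\alpha)+o(1))}$.
\item[(c)] Let $\tilde M\le\lceil M/2\rceil$ and assume that $X$ is not nilpotent.
For every $\delta>0$, all but $o(M)$ of the integers $1\le k<M$ satisfy
\[
e^{M(\varphi(k/M)-\delta)}\le\rho(T_\infty(k))\le e^{M(\varphi(k/M)+\delta)}.
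\]
Hence PFASST diverges in the stiff limit for all but $o(M)$ of the integers $k<\alpha_*M$.
The least $k_*$ such that it converges for every $k\ge k_*$ satisfies $k_*/M\to\alpha_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:T} we have $\norm{T_\infty(k)}\le M^C\norm{H^k}$.
Since $H^M=0$, Lemma~\ref{lem:upper} gives~(a) and the upper bounds in~(b) and~(c).
If $\tilde N<N$, there is $v\ne0$ with $Xv=0$.
Applying~\eqref{eq:T} to the vectors $e_1\otimes x\otimes v$ shows that
\begin{equation}\label{eq:kernel}
\norm{T_\infty(k,\omega)}\ge\norm{S_\omega^k}\qquad\text{for all }\omega>0,
\end{equation}
and~\eqref{eq:growth} gives~(b).

For~(c), let $\nu\ne0$ be an eigenvalue of $X$.
Every eigenvalue of $S^k(I-\nu Y)$ is an eigenvalue of $T_\infty(k)$.
Because $\tr S^k=0$,
\[
\rho(T_\infty(k))\ge\frac{|\nu|}M|\tr(S^kY)|=\frac{|\nu|}M|\tr(H^kW)|,\qquad W=D^{-1}YD.
\]
By Lemma~\ref{lem:corner}, we can apply Lemma~\ref{lem:trace} to $W$.
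The last two statements follow from~(a) and from $\varphi>0$ on $(0,\alpha_*)$.
\end{proof}

\begin{remark}
Without coarsening in space $X=I$, and for a Galerkin coarse operator $X$ is a nonzero projection, so~(c) applies in both cases.
Coarsening in the nodes is essential for divergence: for $\tilde M=M$ we have $Y=Z$, and $T_\infty(k)$ is nilpotent for all $k\ge1$.
The maximum of $\varphi$ is attained at $\alpha\approx0.28$ and corresponds to a growth of about $1.26^M$.
\end{remark}

The exceptional set in Theorem~\ref{th:main} could contain the customary choices $k=1$ and $k=2$.
For an implicit Euler coarse level we can show that these fail as well.

\begin{theorem}\label{th:fixed}
Let $\tilde M=1$ and assume that $X$ is not nilpotent.
Then $\rho(T_\infty(k))\to\infty$ as $M\to\infty$ for every fixed $k\ge1$.
\end{theorem}

\begin{proof}
Now $Y=\one b^T$ has rank one and trace one.
With $\nu$ and $W$ as in the last proof and $F$ from Lemma~\ref{lem:trace},
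\[
\chi(\xi):=\det\big(I-(-\xi)^kS^k(I-\nu Y)\big)=1+\nu\sum_{m\ge1}a_{km}\xi^{km}=1-\nu+\frac\nu k\sum_{l=0}^{k-1}F(e^{2\pi il/k}\xi).
\]
Suppose that the spectral radius is bounded along a subsequence.
Then $\chi$ has no zeros in a fixed disk $|\xi|<\xi_1\le1$.
There the functions $M^{-1}\log|\chi|$ are harmonic and locally bounded above, and they vanish at $0$.
By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function $\hat u$, which is invariant under rotation by $2\pi/k$.
By Lemma~\ref{lem:trace}(a), \eqref{eq:u} and~\eqref{eq:Fup}, the term $l=0$ dominates near each positive $\xi$, outside a set whose measure tends to zero.
Hence $\hat u=u$ on $(0,\xi_1)$.

The relation $\xi=1/\eta(r)$ means $(1-r)e^{2\gamma(r)}=\xi^2/(1+\xi)^2$.
Since $\gamma(r)=\gamma(1)+O((1-r)|\log(1-r)|)$, we obtain
\[
u(\xi)=e^{-2\gamma(1)}(\xi^2-2\xi^3)+o(\xi^3)\qquad(\xi\downarrow0).
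\]
The Taylor series of $\hat u$ on the real axis contains only powers of $\xi^k$.
So $k$ divides $2$ and $3$, that is, $k=1$.
The same series shows that $\hat u(\xi)>0$ for small $\xi<0$.
But $\operatorname{Re}\eta>-1/2$ implies $u=0$ on $[-1,0]$, and then~\eqref{eq:Fup} gives $\hat u\le0$ on $(-\xi_1,0)$, a contradiction.
\end{proof}

\section{Damping and the smoothing property}

The effect of damping is governed by $\Gamma=\norm{G}_1$, the largest expected number of nodes which the particle visits.
Lemma~\ref{lem:walk} gives $1\le\Gamma\le M$.
To do better, we need to control the long jumps, which Lemma~\ref{lem:limit} does not cover.

\subsection{Long jumps}

\begin{lemma}\label{lem:long}
Uniformly in $1\le j\le M$ and $t>\tau_j$,
\[
\Phi_j(t)=M^{o(1)}\Big(\frac{h_j\,t}{\tau_j(t-\tau_{j-1})}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We first show that the zeros of $f_j$ satisfy
\begin{equation}\label{eq:mid}
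(\tau_a-x_a)/h_a\to1/2\qquad\text{if }\min(a,j-a)\to\infty.
\end{equation}
The residues in~\eqref{eq:Phi} are positive, so
\[
\frac{\Phi_j(\tau_a+h_ax)}{|\Phi_j(\tau_a+ih_a)|}=\beta+\int\frac{1+xy}{x-y}\,dm(y)
\]
for some $\beta\in\mathbb R$ and a positive measure $m$ on the rescaled nodes.
Setting $x=i$ gives $\beta^2+m(\mathbb R)^2=1$.
Along a subsequence, $\beta$ converges and $m$ converges weakly on $\mathbb R\cup\{\infty\}$ to a measure on $\mathbb Z\cup\{\infty\}$.
Let $\Phi$ be the limit function, which has $|\Phi(i)|=1$.

By~\eqref{eq:local} and~\eqref{eq:pf}, and since $(\tau_j-\tau_a)/h_a\to\infty$, suitable multiples of $f_j(\tau_a+h_ax)$ converge locally uniformly to the entire function $f(x)=\Phi(x)\sin\pi x$.
The identity $(1+xy)/(x-y)=-x+(1+x^2)/(x-y)$ gives $|f(x)|\le C(1+|x|^2)e^{\pi|\operatorname{Im}x|}$.
By~\eqref{eq:f}, the primitive $\int_0^xf$ vanishes at all integers.
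Its quotient $g$ by $\sin\pi x$ is entire and of polynomial growth, hence a polynomial.
Now $\Phi=g'+\pi g\cot\pi x$ has residue $g(n)$ at $n\in\mathbb Z$.
So $g(n)\ge0$ and $\sum_ng(n)/(1+n^2)\le1$, which forces $g$ to be constant.
Thus $f$ is a nonzero multiple of $\cos\pi x$, and~\eqref{eq:mid} follows.

Next, \eqref{eq:Phi} gives
\[
-\log\Phi_j(t)=\sum_{a<j}\int_{x_a}^{\tau_a}\frac{t-\tau_j}{(\tau_j-s)(t-s)}\,ds.
\]
The same integrand, integrated over all of $(0,\tau_{j-1})$, gives
\[
\Lambda=\log\frac{\tau_j(t-\tau_{j-1})}{h_jt}\le C\log M.
\]
On $(\tau_{a-1},\tau_a)$ it varies by a factor of at most $(1+h_a/(\tau_j-\tau_a))^2$, which tends to $1$ as $\min(a,j-a)\to\infty$.
Each single interval contributes at most $h_a/h_{a+1}\le C$.
By~\eqref{eq:mid}, we therefore have $|\log\Phi_j(t)+\Lambda/2|\le\varepsilon\Lambda+C_\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{The damped smoother}

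Let $c_M(\omega)\in[0,\infty]$ be the infimum of all $c$ for which the smoothing property
\[
\norm{\mathcal C(I-B_\omega^{-1}\mathcal C)^k}\le c\,\mu\,k^{-1/2}\qquad\text{for all }k\ge1
\]
holds once $\mu$ is large enough.
Reusken's lemma~\cite{Reusken}, in the form used in~\cite[Lemma~5]{BMS}, bounds the left-hand side by $\sqrt{8/(k\pi)}\,\norm{B_\omega/2}$ in every induced norm in which $I-2B_\omega^{-1}\mathcal C$ has norm at most one.

\begin{theorem}\label{th:damp}
The critical damping parameter is $M^{1/2+o(1)}$.
More precisely, $\Gamma=M^{1/2+o(1)}$ and the following holds.
\begin{enumerate}
\item[(a)] For every $M\ge2$ there is a diagonally weighted Euclidean norm $\norm{\cdot}_w$, equivalent to the maximum norm up to factors $M^C$, such that for all $\omega\ge4\Gamma$
\[
\norm{I-2\omega^{-1}Z}_w<1,\qquad\norm{S_\omega}_w^2\le1-1/\omega,\qquad c_M(\omega)\le\omega M^C.
\]
\item[(b)] For every $\varepsilon>0$, all large $M$ and all $\omega>0$,
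\begin{equation}\label{eq:power}
\sup_{k\ge0}\norm{S_\omega^k}\ge M^{-C}\exp\big(M^{1-\varepsilon}/(3\omega^2)\big).
\end{equation}
Moreover, $c_M(\omega)\ge\exp(M^\varepsilon)$ if $\omega\le M^{1/2-\varepsilon}$ and $M$ is large.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound $\Gamma$ from above by a drift argument.
Let $t=1+M^{-2}$.
By~\eqref{eq:nodes} we have $\tau_j(t-\tau_{j-1})/h_j\le CM$, so $\Phi_j(t)\ge M^{-1/2-o(1)}$ for all $j$ by Lemma~\ref{lem:long}.
The numbers $y_j=1+\log(t/(t-\tau_j))$ lie between $1$ and $C\log M$.
Using $\log x\ge1-1/x$ and~\eqref{eq:Phi}, we get
\[
y_j-\sum_ip_{ij}y_i=\kappa_jy_j+\sum_ip_{ij}\log\frac{t-\tau_i}{t-\tau_j}\ge\Phi_j(t).
\]
Thus $y^T(I-P)\ge M^{-1/2-o(1)}\one^T$, and multiplying by $G\ge0$ gives $\Gamma\le M^{1/2+o(1)}$.

(a) Put $r=1-1/(2\Gamma)$.
The nonnegative matrix
\[
R=(I-P/r)^{-1}=r\,(I-(1-r)G)^{-1}G
\]
has $\norm{R}_1\le2\Gamma$.
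The vectors $x=R\one$ and $z=R^T\one$ have entries in $[1,2\Gamma M]$ and satisfy $Px\le rx$ and $P^Tz\le rz$.
In the norm $|v|^2=\sum_i(z_i/x_i)|v_i|^2$, Schur's test gives
\[
|Pv|^2\le\sum_i\frac{z_i}{x_i}(Px)_i\sum_jp_{ij}\frac{|v_j|^2}{x_j}\le r^2|v|^2.
\]
From $Gv-v=PGv$ we obtain $2\operatorname{Re}\langle v,Gv\rangle\ge|v|^2+(1-r^2)|Gv|^2$.
As $1-r^2\ge1/(2\Gamma)$, it follows that
\[
|v-\beta Gv|^2\le(1-\beta)|v|^2\qquad\text{for }0<\beta\le1/(2\Gamma).
\]
We set $\norm{v}_w=|D^{-1}v|$ and take $\beta=2/\omega$ and $\beta=1/\omega$ to get the first two bounds.
We extend $\norm{\cdot}_w$ by the Euclidean norm in space and across the time-steps.
For $\mu\to\infty$, the matrix $I-2B_\omega^{-1}\mathcal C$ tends to $I_L\otimes(I-2\omega^{-1}Z)\otimes I_N$.
So Reusken's lemma applies for large $\mu$ and gives the third bound.

(b) For $\omega<1/2$ we have $\rho(S_\omega)>1$.
We may thus assume $\omega\ge1/2$, and also $y:=\omega^2M^{\varepsilon-1}\le1$, since otherwise $k=0$ gives~\eqref{eq:power}.
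Put $s=4\omega/(4\omega-1)$.
For $1/4\le\tau_j\le3/4$ and large $M$, Lemma~\ref{lem:long} gives $\Phi_j(\tau_j+y)\le M^{o(1)}(My)^{-1/2}\le1/(8\omega)$.
Since $1-e^{-x}\le2x/(1+x)$ for $x\ge0$, \eqref{eq:Phi} yields
\[
\sum_ip_{ij}e^{-(\tau_j-\tau_i)/y}\ge1-2\Phi_j(\tau_j+y)\ge1/s.
\]
The column sums $z_j$ of $(I-sP)^{-1}$ satisfy $z_j=1+s\sum_ip_{ij}z_i\ge1$.
By induction, $z_j\ge e^{(\tau_j-1/4)/y}$ whenever $\tau_j\le3/4$, so that $\norm{(I-sP)^{-1}}_1\ge e^{1/(3y)}$.
On the other hand, with $\hat S=I-G/\omega=D^{-1}S_\omega D$,
\[
(I-sP)^{-1}=\frac{4\omega-1}{\omega}\,G\,(3I+\hat S)^{-1},\qquad\norm{(3I+\hat S)^{-1}}_1\le\frac12\sup_k\norm{\hat S^k}_1.
\]
This proves~\eqref{eq:power}.
Letting $\mu\to\infty$ in the smoothing property gives $c_M(\omega)\ge\norm{A}\,\norm{QS_\omega^k}\ge M^{-C}\norm{S_\omega^k}$ for all $k\ge1$.
The bound on $c_M(\omega)$ now follows from~\eqref{eq:power} with $\varepsilon/2$ in place of $\varepsilon$.

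Finally, comparing~(a) and~\eqref{eq:power} for $\omega=4\Gamma$ gives $\Gamma\ge M^{1/2-o(1)}$.
\end{proof}

The two norm bounds in~(a) use only Lemma~\ref{lem:walk}.
With $\omega=4M$, the smoothing property therefore holds for any set of distinct positive nodes, without a numerical check.
For the full iteration we obtain the following result.

\begin{theorem}\label{th:steps}
With damping, a sublinear number of smoothing steps suffices in the stiff limit.
More precisely, for all $\tilde M\le M$ and all $k$,
\[
\norm{T_\infty(k,4\Gamma)}\le M^Ce^{-k/(8\Gamma)},
\]
so PFASST converges in the stiff limit for all $k\ge C'\Gamma\log M=M^{1/2+o(1)}$, with a constant $C'$.
Conversely, if $\tilde N<N$ and $\norm{T_\infty(k,\omega)}\le1/2$ for some $\omega>0$, then $k\ge M^{1/3-o(1)}$.
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{eq:T} and Theorem~\ref{th:damp}(a).
For the converse, \eqref{eq:kernel} gives $\norm{S_\omega^k}\le1/2$.
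Then $|1-1/\omega|^k\le1/2$, which implies $1/2<\omega\le2k$.
Also $\sup_n\norm{S_\omega^n}\le\max(1,\norm{S_\omega})^k\le M^{Ck}$.
Now~\eqref{eq:power} yields $Ck^3\log M\ge M^{1-\varepsilon}$ for every $\varepsilon>0$ and large $M$.
\end{proof}

\section{Summary and discussion}

We have examined the two restrictions in the stiff-limit theory of~\cite{BMS} for LU-based sweeps on many Gauss-Radau nodes.
Both reflect the behavior of the method.
The $M$ undamped smoothing steps required there can be reduced by about $36$ percent.
Under the assumptions of Theorem~\ref{th:main}(c), almost every smaller number of steps makes PFASST diverge, although the smoother alone has spectral radius zero in the stiff limit.
For any fixed damping parameter, the constant in the smoothing property grows faster than every power of $M$, while a parameter of size $M^{1/2+o(1)}$ keeps it polynomial (Theorem~\ref{th:damp}).
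The experiments in~\cite{BMS}, which use three nodes, found damping to slow PFASST down.
Theorems~\ref{th:main} and~\ref{th:steps} show that for many nodes damping can instead turn a divergent iteration into a convergent one.

\bigskip

These results have limitations.
The CFL number is sent to infinity first, so the required size of $\mu$ depends on $M$, on $L$ and on the spatial problem.
The thresholds are asymptotic in $M$, and the proofs do not identify the first $M$ at which divergence occurs.
In particular, they do not assert divergence for the few nodes used in most runs.
We also do not know whether the exceptional values of $k$ in Theorem~\ref{th:main}(c) occur.
Finally, while the exponent of the critical damping parameter is sharp, Theorem~\ref{th:steps} only places the exponent of the best number of damped steps between $1/3$ and $1/2$.

\begin{thebibliography}{99}
\bibitem{BMS0} M.~Bolten, D.~Moser, R.~Speck. A multigrid perspective on the parallel full approximation scheme in space and time. \emph{Numer. Linear Algebra Appl.} 24 (2017), e2110.
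\bibitem{BMS} M.~Bolten, D.~Moser, R.~Speck. Asymptotic convergence of the parallel full approximation scheme in space and time for linear problems. \emph{Numer. Linear Algebra Appl.} 25 (2018), e2208. arXiv:1703.07120.
\bibitem{BS} A.~B\"ottcher, B.~Silbermann. \emph{Analysis of Toeplitz Operators}, 2nd ed. Springer, 2006.
\bibitem{BM} L.~Brugnano, C.~Magherini. Recent advances in linear analysis of convergence for splittings for solving ODE problems. \emph{Appl. Numer. Math.} 59 (2009), 542--557.
\bibitem{CLGR} G.~\v{C}aklovi\'c, T.~Lunet, S.~G\"otschel, D.~Ruprecht. Improving efficiency of parallel across the method spectral deferred corrections. arXiv:2403.18641.
\bibitem{DSN} I.~Dravins, S.~Serra-Capizzano, M.~Neytcheva. Fine spectral analysis of preconditioned matrices and matrix-sequences arising from stage-parallel implicit Runge-Kutta methods of arbitrarily high order. arXiv:2302.04657.
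\bibitem{DGR} A.~Dutt, L.~Greengard, V.~Rokhlin. Spectral deferred correction methods for ordinary differential equations. \emph{BIT} 40 (2000), 241--266.
\bibitem{EM} M.~Emmett, M.~L.~Minion. Toward an efficient parallel in time method for partial differential equations. \emph{Commun. Appl. Math. Comput. Sci.} 7 (2012), 105--132.
\bibitem{GLRS} M.~J.~Gander, T.~Lunet, D.~Ruprecht, R.~Speck. A unified analysis framework for iterative parallel-in-time algorithms. \emph{SIAM J. Sci. Comput.} 45 (2023), A2275--A2303.
\bibitem{HoS} W.~Hoffmann, J.~J.~B.~de Swart. Approximating Runge-Kutta matrices by triangular matrices. \emph{BIT} 37 (1997), 346--354.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{HS} P.~J.~van der Houwen, J.~J.~B.~de Swart. Triangularly implicit iteration methods for ODE-IVP solvers. \emph{SIAM J. Sci. Comput.} 18 (1997), 41--55.
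\bibitem{KS} G.~Kremling, R.~Speck. Convergence analysis of multi-level spectral deferred corrections. arXiv:2002.07555.
\bibitem{LMT} J.-L.~Lions, Y.~Maday, G.~Turinici. R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''. \emph{C. R. Acad. Sci. Paris S\'er. I} 332 (2001), 661--668.
\bibitem{Nevai} P.~Nevai. \emph{Orthogonal Polynomials}. Mem. Amer. Math. Soc. 213, 1979.
\bibitem{Reusken} A.~Reusken. A new lemma in multigrid convergence theory. Report RANA 91-07, Eindhoven University of Technology, 1991.
\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{TE} L.~N.~Trefethen, M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{Watson} G.~N.~Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
\bibitem{Weiser} M.~Weiser. Faster SDC convergence on non-equidistant grids by DIRK sweeps. \emph{BIT} 55 (2015), 1219--1241.
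\end{thebibliography}

\end{document}
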